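# On the duality gap in low-rank approximation of random non-negative matrices

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Lagrange dual of non-negative low-rank approximation has been reported to be exact for random data. We examine this for $n\times m$ matrices with i.i.d. bounded non-negative entries of mean $\mu$ and variance $\sigma^2$. For wide matrices, $n^{5+\delta}\le m\le n^{O(1)}$, there is a sharp threshold at the rank $r_*=\mu^2n/(\sigma^2\log nm)$. With high probability, the duality gap is zero below $(1-\varepsilon)r_*$ and positive between $(1+\varepsilon)r_*$ and $(1-\varepsilon)n$. The threshold is twice the rank at which the truncated SVD stops being non-negative. If instead $m/n$ is a large constant, or $m=n$ and $\mu/\sigma$ is small, the gap is a fixed fraction of the optimal error on an interval of ranks proportional to $n$.**

## I. INTRODUCTION

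Truncating the singular value decomposition (SVD) of a non-negative matrix gives its best low-rank approximation, but may create negative entries. Forbidding them makes the problem hard. In rank two it coincides with non-negative matrix factorization, which is strongly NP-hard [5].

Grussler and Rantzer [1] showed that the Lagrange dual of this problem is a semi-definite program (SDP). They also gave a condition, checked after solving the SDP, that certifies a global optimum. The condition usually held in their experiments with random matrices, and they suggested that the method works for unstructured data in general. To our knowledge, this has been neither proved nor refuted.

We settle the question for i.i.d. bounded entries and $n^{5+\delta}\le m\le n^{O(1)}$, at all ranks up to $(1-\varepsilon)n$ outside a narrow critical window (see Section IV). Up to arbitrarily small powers of $n$, the answer is a square-root law: *the SDP is exact while the truncated SVD has fewer than $\sqrt{nm}$ negative entries, and fails once it has more.* It therefore solves instances with polynomially many violated constraints, but only up to ranks of order $n/\log n$. We also prove failure for large constant aspect ratios, and for square matrices with small $\mu/\sigma$, such as sparse binary ones.

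The threshold comes from a comparison between the curvature created by the constraints and the spacing of neighbouring singular values (see Section V). Earlier work and the limits of our results are discussed in Sections VI and VII.

## II. PRELIMINARIES

For a real matrix $A$, we write $A\ge0$ if its entries are non-negative and $A\succeq0$ if it is positive semi-definite. Its entry-wise negative part is $A_-=\max\{-A,0\}$, its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\dots$, and $A_r$ is its SVD truncated to rank $r$.

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the Euclidean or spectral norm, the Frobenius norm and the largest absolute entry. The coordinates of a vector $y$ are $y(i)$, and $\mathbf 1$ is the all-ones vector.

Let $\mathscr P_r$ be the set of orthogonal projections of rank $r$ on $\mathbb R^n$. Its convex hull is $\mathscr F_r=\{P:0\preceq P\preceq I,\ \operatorname{tr}P=r\}$, and

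$$\|A\|_r^2:=\sum_{k\le r}\sigma_k^2(A)=\max_{P\in\mathscr F_r}\langle P,AA^T\rangle .$$

All limits are taken as $n\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$.

We write $\alpha\lesssim\alpha'$, or $\alpha=O_*(\alpha')$, if $|\alpha|\le n^{o(1)}\alpha'$ with a deterministic factor $n^{o(1)}$. For random quantities this is meant w.o.p., simultaneously for the indices and parameters in question.

## III. LOW-RANK APPROXIMATION

*Problem 1:* Given $N\in\mathbb R^{n\times m}_{\ge0}$ and $r$, minimize $\|N-M\|_F^2$ subject to $M\ge0$ and $\operatorname{rank}M\le r$.

Its duality gap is

$$\Gamma_r:=\min_{M\ge0,\ \operatorname{rank}M\le r}\|N-M\|_F^2-\max_{D\ge0}\left(\|N\|_F^2-\|N+D\|_r^2\right).$$

*Proposition 1 ([1]):* It holds that $\Gamma_r\ge0$. If a maximizer $D^*$ satisfies

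$$\sigma_r(N+D^*)>\sigma_{r+1}(N+D^*),\tag{1}$$

then $\Gamma_r=0$ and $(N+D^*)_r$ is the unique solution of Problem 1.

From now on, the entries of $N$ are independent copies of a fixed bounded non-negative random variable with mean $\mu$ and variance $\sigma^2>0$. Both $m$ and $r$ are deterministic functions of $n$.

## IV. MAIN RESULT

*Theorem 1:* Fix small $\varepsilon,\delta>0$. Let $n^{5+\delta}\le m\le n^{O(1)}$, $2\le r\le(1-\varepsilon)n$ and

$$r_*:=\frac{\mu^2}{\sigma^2}\,\frac{n}{\log(nm)}.$$

Then the following hold w.h.p.

- **(a)** If $r\le(\frac12-\varepsilon)r_*$, then $N_r\ge0$. If $r\ge(\frac12+\varepsilon)r_*$, then $N_r$ has $(nm)^{1-r_*/(2r)+o(1)}$ negative entries.
- **(b)** If $r\le(1-\varepsilon)r_*$, then a dual maximizer satisfies (1), and $\Gamma_r=0$.
- **(c)** If $r\ge(1+\varepsilon)r_*$, then no dual maximizer satisfies (1), and
$$\Gamma_r\ge n^{-o(1)}\sqrt{m/n}\;\min\{(nm)^{1-r_*/r},\,n^2\}.$$

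At $r=r_*$, the count in (a) is $(nm)^{1/2+o(1)}$, which is the square-root law. Failure also occurs for matrices that are not wide.

*Theorem 2:*

- **(a)** There are $C_0,c_0>0$, depending only on the law of the entries, with the following property. Let $n<m\le n^{O(1)}$, $L=\log(m/n)$ and $C_0/L\le r/n\le1/C_0$. Then w.h.p.
$$\Gamma_r\ge c_0\min\{r/n,L^{-1/2}\}\,n\sqrt{nm}.$$
- **(b)** There are absolute constants $C_0,c_0>0$ such that, if $m=n$ and $C_0\mu^2/\sigma^2\le r/n\le\mu/(C_0\sigma)$, then w.h.p. $\Gamma_r\ge c_0\sigma^2nr$.

The optimal value of Problem 1 is $O(nm)$. Hence, for bounded $m/n$, both gaps are a fixed fraction of it. The theorems are proved in the appendix.

## V. REFORMULATIONS

### A. Certificates for and against exactness

*Lemma 1:* Let $D\ge0$ satisfy (1), and suppose that $M=(N+D)_r\ge0$ and $\langle D,M\rangle=0$. Then $D$ is a dual maximizer and $\Gamma_r=0$.

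*Proof:* We have $\langle N,M\rangle=\|M\|_F^2=\|N+D\|_r^2$. Thus the primal value at $M$ equals the dual value at $D$. ■

To prove that a gap exists, we use the concave function

$$\Psi(P):=\inf_{D\ge0}\langle P,(N+D)(N+D)^T\rangle,\qquad P\in\mathscr F_r .$$

*Lemma 2:* Let $P\in\mathscr F_r$ and $Q\in\mathscr P_r$.

1. $\Gamma_r\ge\Psi(P)-\sup_{\mathscr P_r}\Psi$.
2. $\Psi(Q)\le\langle Q,NN^T\rangle-\|(QN)_-\|_F^2$. If $P\succeq\alpha I$ with $\alpha>0$, then $\Psi(P)\ge\langle P,NN^T\rangle-\|(PN)_-\|_F^2/\alpha$.
3. Let $D\ge0$ and $Y=N+D$ satisfy $PY\ge0$ and $\langle D,PY\rangle=0$. With $V=Q-P$,
$$\Psi(Q)-\Psi(P)\le\langle V,YY^T\rangle-\sum_{i,j}\min\{|(VY)_{ij}|,D_{ij}\}^2.\tag{2}$$

*Proof:* The dual value is at most $\|N\|_F^2-\Psi(P)$. If $M=QM\ge0$ and $D\ge0$, then

$$\|N-M\|_F^2\ge\|N\|_F^2-2\langle N+D,M\rangle+\|M\|_F^2\ge\|N\|_F^2-\|Q(N+D)\|_F^2 .$$

This gives 1. For 2, insert $D=(QN)_-$ in the first case, and minimize $2\langle D,PN\rangle+\alpha\|D\|_F^2$ in the second.

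In 3, $D$ satisfies the optimality conditions for $\Psi(P)$, so $\Psi(P)=\langle P,YY^T\rangle$. Let $A_{ij}$ have modulus $\min\{|(VY)_{ij}|,D_{ij}\}$ and the sign of $-(VY)_{ij}$. Then $D+A\ge0$ and $\langle A,PY\rangle=0$. Therefore

$$\Psi(Q)\le\langle Q,YY^T\rangle+2\langle A,VY\rangle+\|A\|_F^2\le\langle Q,YY^T\rangle-\|A\|_F^2 .\qquad■$$

### B. Soft truncation

By scaling, assume from now on that $\sigma=1$. Write $N=\mu\mathbf 1\mathbf 1^T+X$ and

$$a=\mathbf 1/\sqrt n,\quad\Pi=I-aa^T,\quad\beta=r/n,\quad\Delta=\sqrt{m/n}.$$

Let $B=\Pi(XX^T-mI)\Pi$. On $a^\perp$ it has eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}$, with typical spacing $\Delta$, and unit eigenvectors $u_k$. For $w>0$, define

$$P_w=aa^T+\sum_kf_ku_ku_k^T,\qquad f_k=\min\Big\{1,\max\Big\{0,\frac{\lambda_k-\lambda}{w}\Big\}\Big\},\tag{3}$$

where $\lambda$ is chosen so that $\operatorname{tr}P_w=r$. The sum in (3) is the Frobenius projection of $B/w$ onto the convex set $\{0\preceq P\preceq\Pi,\ \operatorname{tr}P=r-1\}$ (cf. [10]). If $\lambda_{r-1}-\lambda_r\ge w$, then $P_w$ equals the orthogonal projection $P_0:=aa^T+\sum_{k<r}u_ku_k^T$.

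In outline, the proof runs as follows. If a fraction $p$ of the entries of $PN$ is negative, the multipliers change $B$ by about $-2\kappa P$ plus a multiple of $I$, where $\kappa=mp/\beta$. The maximizer of $\Psi$ is therefore close to $P_{2\kappa}$. This is a projection when $\kappa\ll\Delta$, and far from every projection when $\kappa\gg\Delta$. The transition occurs at $nmp\approx\sqrt{nm}$.

## VI. OTHER METHODS AND RESULTS

### A. Convex relaxations

The dual in [1] was extended to general convex constraints in [2]. Closely related convex envelopes appear in [3] and [4]. Like (1), the exactness criteria in [2] refer to the solution of the relaxed problem. The stability theory of [8] gives exactness near an exactly solvable instance, under regularity assumptions. In Theorem 1 there is no underlying low-rank signal apart from the mean, and the truncation cuts through the bulk of the spectrum.

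### B. Projection methods

Alternating projections for Problem 1 are studied in [6] and [7]. Their local convergence results produce feasible matrices, but do not decide whether the dual bound is attained.

### C. Average-case gaps

Closest in spirit is the work of Bandeira, Kunisky and Wein [9]. They prove that the SDP for non-negative principal component analysis of a Gaussian matrix has an asymptotic gap, although small experiments suggest otherwise. Our test points for Theorem 2 follow their idea of combining the all-ones direction with many eigenvectors. Their problem has rank one and signed data. For non-negative data, rank one is exact by the Perron–Frobenius theorem.

## VII. DISCUSSION

The threshold is sharp only under the assumption $m\ge n^{5+\delta}$, which makes error terms of size $n^2$ smaller than the spacing $\Delta$. We expect the square-root law to hold for all $m\ge n$, but we do not prove this. In particular, square matrices with uniform entries are covered by neither theorem. The results are asymptotic, and each concerns a prescribed rank $r=r(n)$, not all ranks at once.

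In the regime of Theorem 1, the primal and dual values are both $(1+o(1))\sigma^2(n-r)m$. What is lost above $r_*$ is thus the exact solution and its certificate. In Theorem 2 with bounded $m/n$, even the leading term of the dual bound is wrong.

## VIII. EXAMPLE

Let the entries be fair bits and $m=n^6$, so that $r_*=n/(7\log n)$. Theorem 1 gives the following.

| Rank | Negative entries of $N_r$ | Duality gap |
|---|---|---|
| $r_*/4$ | none | $0$ |
| $3r_*/4$ | $n^{7/3+o(1)}$ | $0$ |
| $2r_*$ | $n^{21/4+o(1)}$ | at least $n^{9/2-o(1)}$ |

For uniform entries on $[0,1]$, the same table holds with $r_*$ tripled. For square binary matrices of small fixed density $q$, Theorem 2(b) applies to ranks between constant multiples of $qn$ and $\sqrt q\,n$.

## IX. CONCLUSION

For sufficiently wide random non-negative matrices, the Lagrange dual asymptotically doubles the range of ranks that the SVD alone can solve. Beyond that range, the curvature of the constraints exceeds the eigenvalue spacing and a duality gap opens. Unstructured data therefore do not guarantee exactness, and sparse binary matrices show that this remains true in the square case.

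## X. APPENDIX

The entries of $X$ are copies of a centred variable $\zeta$ with variance one, $|\zeta|\le b$ and $\zeta\ge-\mu$. The columns of $N$ are $x_j=\mu\mathbf 1+\xi_j$, and $x=\mu\mathbf 1+\xi$ denotes an independent column. Put $G=(XX^T-mI)/\sqrt{nm}$.

### A. Probabilistic tools

We freely use the Hoeffding, Bernstein, Hanson–Wright, Berry–Esseen and Paley–Zygmund inequalities, as well as the standard norm bounds for sub-Gaussian matrices (cf. [15]).

*Proposition 2 ([11, Theorems 2.4 and 2.10, Lemma 3.3]):* Let $n^2\le m\le n^{O(1)}$ and $\omega>0$. There is a deterministic function $s(z)$, with modulus bounded above and below, such that for deterministic unit vectors $u,u'$,

$$u^T(G-z)^{-1}u'=s(z)u^Tu'+O_*\big((n|\operatorname{Im}z|)^{-1/2}\big)$$

on $|\operatorname{Re}z|\le4$, $n^{\omega-1}\le|\operatorname{Im}z|\le1$. Moreover, $\|G\|\le3$ w.o.p., and the $k$-th eigenvalue spacing of $G$ is $O_*(n^{-2/3}\min\{k,n-k\}^{-1/3})$.

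For $m\in\{n-1,n\}$ and $W=XX^T/n$, the same theorems and a contour integral around the spectrum give, w.o.p. and for fixed $l$,

$$\|W\|\le4+o(1),\qquad\|W^l-\mathrm{Cat}_l\,I\|_{\max}=o(1),\tag{4}$$

where $\mathrm{Cat}_l$ is the $l$-th Catalan number.

*Proposition 3 ([13]):* Let $\|y\|=1$, and let $\vartheta=(1+|t|)^3\|y\|_{\max}$ be sufficiently small. Then $\Pr(y^T\xi<t)=(1+O(\vartheta))\Pr(g<t)$, where $g$ is standard Gaussian.

*Proposition 4 ([14]):* A convex 1-Lipschitz function of independent copies of $\zeta$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16b^2)}$.

*Lemma 3:* Let $m\le n^{O(1)}$. Consider functions $\varphi$ with $|\varphi|\le\Lambda$, where $1\le\Lambda\le n^{O(1)}$, that depend in an $n^{O(1)}$-Lipschitz way on a parameter in a bounded ball of $\mathbb R^{O(n)}$. Simultaneously for all of them,

$$\sum_j\varphi(x_j)-m\,\mathbb E\varphi(x)\lesssim\sqrt{nm\,\mathbb E\varphi(x)^2}+n\Lambda .$$

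If $0\le\varphi\le1$, the sum therefore lies between $\frac12m\mathbb E\varphi-O_*(n)$ and $2m\mathbb E\varphi+O_*(n)$.

*Proof:* Take a net of polynomially small mesh, which has $e^{O(n\log n)}$ points. Apply Bernstein's inequality at each point with failure probability $e^{-n\log^2n}$, and extend by the Lipschitz property. ■

### B. The spectrum of the data

In Subsections B–D, the hypotheses of Theorem 1 are in force, so $\Delta\ge n^{2+\delta/2}$. Set

$$\eta=\min\{\varepsilon,\delta\}/10,\qquad\tau=1/\log n,\qquad\mathscr W=[n^{-\eta}\Delta,\ \sqrt{nm}\log^2n].$$

*Lemma 4:*

1. $u_k(i)\lesssim n^{-1/2}$ and $u_k^T\xi_j\lesssim1$. Every interval of length $\Delta$ contains $O_*(1)$ of the $\lambda_k$. If $\min\{k,n-k\}\ge n/\log^2n$, then $\lambda_k-\lambda_{k+1}\lesssim\Delta$.
2. For all non-decreasing $f:\mathbb R\to[0,1]$, the matrix $A=aa^T+\sum_kf(\lambda_k)u_ku_k^T$ satisfies $\|A-\frac{\operatorname{tr}A}{n}I\|_{\max}\lesssim n^{-1/2}$.
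3. W.h.p. $\lambda_{r-1}-\lambda_r\ge n^{-\eta}\Delta$.

*Proof:* 1) With $R=(G-z)^{-1}$, the resolvent of $B/\sqrt{nm}$ on $a^\perp$ is $\tilde R=R-Raa^TR/(a^TRa)$. By Proposition 2,

$$\|\tilde R-s(z)I\|_{\max}\lesssim(n|\operatorname{Im}z|)^{-1/2}.\tag{5}$$

Taking imaginary parts at $\operatorname{Im}z=n^{\omega-1}$, with $\omega$ arbitrarily small, gives $\sum_{|\lambda_k-t|\le\Delta}u_k(i)^2\lesssim1/n$ for every $t$. This bounds the coordinates, and summing over $i$ bounds the number of eigenvalues.

Setting $\xi_j$ to zero changes $\tilde R$ by at most $b^2n^2/\Delta\le1$ in norm. The resulting matrix is independent of $\xi_j$ and has entries $O_*(1)$. Hanson–Wright yields $\xi_j^T\tilde R\xi_j\lesssim n$, and imaginary parts give $u_k^T\xi_j\lesssim1$. The spacing bound follows from Proposition 2 by interlacing.

2) By averaging, it suffices to treat the indicator of $(t\sqrt{nm},\infty)$, where $t\in[-4,3]$ and $t\sqrt{nm}$ is not an eigenvalue. Integrate $\tilde R$ around the rectangle with corners $t\pm\mathrm i$ and $4\pm\mathrm i$. By (5), the part with $|\operatorname{Im}z|\ge n^{-1/2}$ contributes a multiple of $I$ plus entries $O_*(n^{-1/2})$. By 1), the remaining part contributes entries bounded by

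$$O(n^{-1/2})+O_*(1/n)\sum_k\min\Big\{1,\frac{n^{-1/2}}{|\lambda_k/\sqrt{nm}-t|}\Big\}\lesssim n^{-1/2}.$$

The multiple of $I$ is identified by taking the trace.

3) We adapt the argument of [12, Section 4]. The compression of $B$ to $\{a,e_i\}^\perp$ does not depend on row $i$ of $X$. Let $(\lambda',u')$ be its $(r-1)$-th eigenpair, so that $\lambda_r\le\lambda'\le\lambda_{r-1}$. Then $Bu'=\lambda'u'+\gamma_i\Pi e_i$, where $\gamma_i$ equals $\langle X^Te_i,X^Tu'\rangle$ plus a term independent of row $i$. Pairing with $u_{r-1}$ gives

$$\lambda_{r-1}-\lambda_r\ge|\gamma_i|\,|u_{r-1}(i)|.$$

W.o.p. $\|X^Tu'\|^2\ge m/2$, while $\|X^Tu'\|_{\max}\le b\sqrt n$. By Berry–Esseen, $|\gamma_i|\le2n^{-\eta}\sqrt m$ has probability $O(n^{-\eta})$. Hence w.h.p. this happens for at most $n^{1-\eta/2}$ indices. By 1), $n^{1-o(1)}$ indices satisfy $|u_{r-1}(i)|\ge1/(2\sqrt n)$. One of them proves the claim. ■

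For $D\ge0$, put $E(D)=XD^T+DX^T+DD^T$. Suppose that $\|D\mathbf 1\|+\|E(D)\|\lesssim n\sqrt m$. Since $\|X\mathbf 1\|\lesssim\sqrt{nm}$, expanding the product gives

$$(N+D)(N+D)^T-mI=\theta aa^T+ah^T+ha^T+B+\Pi E(D)\Pi,\tag{6}$$

where $h\perp a$, $\|h\|\lesssim n^{3/2}\sqrt m$ and $\theta=(1+o(1))\mu^2nm$. In particular, $\|h\|^2/\theta\lesssim n^2$.

*Lemma 5:* Suppose that $\lambda_{r-1}-\lambda_r\ge n^{-\eta}\Delta$, $\|D\mathbf 1\|\lesssim n\sqrt m$ and $\|E(D)\|\lesssim n^{-2\eta}\Delta$. Then $D$ satisfies (1). The projection $Q$ onto the leading $r$ left singular vectors of $N+D$ satisfies

$$\|Q-P_0\|_{\max}+\|(Q-P_0)N\|_{\max}\le n^{-1/2}.$$

*Proof:* With $\tilde a=a+h/\theta$, the first three terms on the right of (6) equal $\theta\tilde a\tilde a^T-hh^T/\theta$. Choose a rotation $\Omega$ with $\Omega a=\tilde a/\|\tilde a\|$ and $\|\Omega-I\|\lesssim1/\Delta$. Conjugation by $\Omega$ turns (6) into $H+E'$, where

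$$H=\theta\|\tilde a\|^2aa^T+B,\qquad\|E'\|\lesssim n^{-2\eta}\Delta.$$

Let $t=(\lambda_{r-1}+\lambda_r)/2$ and $R_s=(H-t-\mathrm is)^{-1}$. Then $\|R_s\|\|E'\|\le\frac12$. This proves (1), and

$$\Omega^TQ\Omega-P_0=-\frac1{2\pi}\int_{\mathbb R}R_s(I+E'R_s)^{-1}E'R_s\,ds.$$

By Cauchy–Schwarz,

$$|y^T(\Omega^TQ\Omega-P_0)y'|\le\|E'\|\,(y^T|H-t|^{-1}y)^{1/2}(y'^T|H-t|^{-1}y')^{1/2}.$$

Lemma 4 gives $\sum_k|\lambda_k-t|^{-1}\lesssim n^\eta/\Delta$. Hence the quadratic form is $O_*(n^{\eta-1}/\Delta)$ at $e_i$ and $O_*(n^\eta/\Delta)$ at $x_j$; the direction $a$ contributes less in both cases. All entries in question are therefore $O_*(n^{-1/2-\eta})$. Removing $\Omega$ adds $O_*(\sqrt n/\Delta)$. ■

Call $P\in\mathscr F_r$ *$v$-regular* if $P\mathbf 1=\mathbf 1$ and

$$\|P-\beta I\|_{\max}+\|P^2-(\beta^2+v)I\|_{\max}\lesssim n^{-1/2}.$$

By Lemma 4, $P_w$ is $v(w)$-regular, where

$$v(w):=\frac{\operatorname{tr}P_w^2}n-\beta^2=\beta-\beta^2-O_*\Big(\frac{1+w/\Delta}n\Big).\tag{7}$$

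The last equality holds because only $O_*(1+w/\Delta)$ of the $f_k$ lie in $(0,1)$.

For $|J|\le2$, define $P_w^J$ by setting the columns of $X$ in $J$ to zero. Projections onto convex sets are non-expansive, and both matrices fix $\mathbf 1$. Thus, for $w\in\mathscr W$,

$$\|P_w-P_w^J\|_F\le2b^2n/w,\qquad\|(P_w-P_w^J)x_j\|\le n^{-1/2}.\tag{8}$$

In particular, $P_w^J$ is also $v(w)$-regular.

### C. Negative entries and their multipliers

Let $T=\mu+\beta\zeta+\sqrt v\,g$, with $g$ an independent standard Gaussian, and let $p=p(v)=\Pr(T<0)$. Put $\mu_\beta=\mu+\beta\operatorname{ess\,inf}\zeta$, which lies in $[(1-\beta)\mu,\mu]$. Always $p\le e^{-\mu_\beta^2/(2v)}$.

If $c/\log n\le v\le\beta$ for a constant $c>0$, then

$$\Pr(T<s)=n^{o(1)}e^{-\mu_\beta^2/(2v)}\qquad(|s|\le2\tau).\tag{9}$$

For the lower bound, restrict $\zeta$ to an arbitrarily small neighbourhood of its essential infimum.

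*Lemma 6:* Let $c/\log n\le v\le\beta$, and let $P$ be deterministic and $v$-regular. Let $y=Pe_i$ and $y'=Pe_l$ with $l\ne i$.

1. $\Pr(y^Tx<s)=(1+O_*(n^{-1/2}))p$ for $s\lesssim n^{-1/2}$. Moreover, $\Pr(y^Tx<2\tau)\lesssim p$ and $\Pr(y^Tx<2\tau,\ y'^Tx<2\tau)\lesssim p^2$.
2. If $p\le1/n$, then $d=(Px)_-/\beta$ satisfies, for some scalar $\chi\lesssim p$,
$$\|\mathbb E(\xi d^T+d\xi^T+dd^T)+2(p/\beta)P-\chi I\|_F\lesssim p.$$
3. If $p\le1/n$ and $\ell=\ell_0+z^T\xi$ with $z(i)=0$ and $\ell_0^2+\|z\|^2=1$, then
$$\Pr(y^Tx<-2\tau,\ |\ell|\ge2\tau)\gtrsim p.$$

*Proof:* 1) Write $y^Tx=\mu+y(i)\xi(i)+U$. The sum $U$ has variance $v+O_*(n^{-1/2})$ and coefficients $O_*(n^{-1/2})$. Proposition 3 gives, for $|s|\le\log n$,

$$\Pr(y^Tx<s\mid\xi(i))=(1+O_*(n^{-1/2}))\Pr(T<s\mid\zeta=\xi(i)).\tag{10}$$

This remains true if $s$ is shifted by $O_*(n^{-1/2})$ on one side, or if one summand of $U$ is deleted. Together with (9), it proves the first two assertions.

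Given $\xi(i)$ and $\xi(l)$, the variable $(y+y')^Tx$ has mean at least $2\mu_\beta-o(1)$ and variance $2v+O_*(n^{-1/2})$. Proposition 3 and (9) give the third assertion.

2) By Hoeffding's inequality, values of $y^Tx$ below $-\log n$ contribute less than any power of $n$ to the moments below. For $k\ne i$, let $\phi(s)=\mathbb E(y^Tx-y(k)\xi(k)+s)_-$. By (10), $\phi'(s)=-(1+O_*(n^{-1/2}))p$ for almost every $s\lesssim n^{-1/2}$. Hence

$$\mathbb E\,\xi(k)(y^Tx)_-=\mathbb E\,\zeta\big(\phi(y(k)\zeta)-\phi(0)\big)=-p\,y(k)+O_*(p/n).$$

Also $\mathbb E\,d(i)d(l)\lesssim p^2\le p/n$. This treats the off-diagonal entries.

Integrating (10) shows that $\mathbb E\,\xi(i)(y^Tx)_-$ and $\mathbb E(y^Tx)_-^2$ differ from $\mathbb E\,\zeta T_-$ and $\mathbb E\,T_-^2$ by $O_*(p/\sqrt n)$. The latter two numbers are $O_*(p)$ and independent of $i$. Since $P_{ii}=\beta+O_*(n^{-1/2})$, the diagonal is constant up to $O_*(p/\sqrt n)$. Summing the squared errors proves 2).

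3) By (9), $v=O(1/\log n)$. Fix a small $\varepsilon'>0$ and condition on $\xi(i)\le\operatorname{ess\,inf}\zeta+\varepsilon'$, an event of fixed positive probability. Then $y^Tx\le\mu_\beta+2\varepsilon'+U$.

Tilt the law of the other coordinates by $e^{-\vartheta U}$, where $\vartheta=(\mu_\beta+4\varepsilon')/v$. They remain independent and bounded, with variances $1+o(1)$ and means $-(1+o(1))\vartheta y(k)$. The event $|U+\vartheta v|\le\varepsilon'$ has tilted probability $1-o(1)$. On it, $y^Tx\le-\varepsilon'$, and the density of the original law with respect to the tilted one is at least

$$\exp(-\vartheta^2v/2-\vartheta\varepsilon'-o(1))\ge p\,n^{-O(\varepsilon')}.$$

The tilted mean vector $\bar\xi$ has norm $O(\sqrt{\log n})$. The tilted second moment of $\ell$ is

$$(\ell_0+z^T\bar\xi)^2+(1+o(1))\|z\|^2\ge c'/\log n,$$

because the first term is at least $1/4$ when $\|z\|\sqrt{\log n}$ is small. The fourth moment is at most a constant times the square of the second. By Paley–Zygmund, $|\ell|\ge2\tau$ with tilted probability bounded below. Since $\varepsilon'$ is arbitrary, 3) follows. ■

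For $w\in\mathscr W$ and $P=P_w$, define

$$\kappa=\kappa(w)=\frac{m\,p(v(w))}\beta,\qquad K=\kappa+n^2,\qquad\hat D=\frac{(PN)_-}\beta .$$

Let $S=\{(i,j):(PN)_{ij}<\tau\}$, and let $\mathscr D$ be the set of $D\ge0$ that are supported on $S$ and satisfy $\|D-\hat D\|_{\max}\le n^{\eta-1/2}$. This set is compact and convex, and it contains $\hat D$.

*Lemma 7:* The following hold simultaneously for all $w\in\mathscr W$ with $v(w)\ge c/\log n$ and $\kappa\le\sqrt{nm}\log^2n$.

1. Each row of $S$ has $O_*(K)$ elements, and each column has $O_*(1)$. Two rows of $S$ share $O_*(\kappa/n^2+n)$ columns. Moreover, $\|\hat D\|_{\max}\lesssim1$.
2. Every $D\in\mathscr D$ satisfies $\|D\mathbf 1\|\lesssim n\sqrt m$ and
$$E(D)=-2\kappa P+\chi I+F,\qquad\chi\lesssim\kappa,\quad\|F\|_F\lesssim n^\eta K.\tag{11}$$

*Proof:* Note that $p\le n^{-2}$. Lemma 3 is uniform in its parameter, so it applies to the rows of the random matrix $P$. Expectations are then taken with $P$ frozen.

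1) Apply Lemma 3 to Lipschitz cut-offs between the levels $\tau$ and $2\tau$. With Lemma 6.1, this bounds the rows and pairs of rows.

For column $j$, condition on $P^{\{j\}}_w$. The function $x\mapsto\|(P_w^{\{j\}}x-2\tau\mathbf 1)_-\|$ is convex and 1-Lipschitz. By Proposition 4, its value at $x_j$ is within $O_*(1)$ of its median. A grid of polynomial size makes this uniform in $w$. The median is zero by Lemma 6.1, because $np\le1/n$. By (8), $\|(Px_j-2\tau\mathbf 1)_-\|\lesssim1$. This bounds both column $j$ of $S$ and the entries of $\hat D$.

2) Part 1) gives $\|D\mathbf 1\|\lesssim\sqrt nK\lesssim n\sqrt m$. Consider first $D=\hat D$. We may cap the negative parts at a level $n^{o(1)}\ge\log n$ that leaves $\hat D$ unchanged and affects the expectations negligibly.

Apply Lemma 3 to $(u^T\xi)(y^Tx)_-$ with $\|u\|\le1$. These functions are $O_*(\sqrt n)$, and their second moments are $O_*(p)$ because $|u^T\xi|\le\log n$ w.o.p. Hence each column of $X\hat D^T$ differs from its expectation by

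$$O_*(\sqrt{n\kappa}+n^{3/2})=O_*(K/\sqrt n)$$

in Euclidean norm. Likewise, Lemma 3 applied to $(y^Tx)_-(y'^Tx)_-$ bounds the deviations of $\hat D\hat D^T$ by $O_*(K/\sqrt n)$ on the diagonal and $O_*(K/n)$ off it. With Lemma 6.2, this gives (11) for $\hat D$, with $\|F\|_F\lesssim K$.

For general $D\in\mathscr D$, we have $\|D-\hat D\|_F\lesssim n^\eta\sqrt K$. Row and column sums give $\|D\|+\|\hat D\|\lesssim\sqrt K$. By the sub-Gaussian norm bound and a union bound, any $k$ columns of $X$ form a matrix of norm $O_*(\sqrt{k+n})$. Each row of $D-\hat D$ has $O_*(K)$ non-zero entries, so

$$\|E(D)-E(\hat D)\|_F\lesssim\sqrt K\,\|D-\hat D\|_F\lesssim n^\eta K.\qquad■$$

*Lemma 8:* Under the hypotheses of Lemma 7, let $M(\cdot)$ be continuous on $\mathscr D$ with $\|M(D)-PN-\beta D\|_{\max}\lesssim n^{-1/2}$. Then some $D\in\mathscr D$ satisfies $M(D)\ge0$ and $\langle D,M(D)\rangle=0$.

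*Proof:* The matrix $(M(D)-\beta D)_-/\beta$ vanishes outside $S$ and is entry-wise within $O_*(n^{-1/2})$ of $\hat D$. It therefore defines a continuous map of $\mathscr D$ into itself, which has a fixed point by Brouwer's theorem. At a fixed point, $D_{ij}>0$ forces $M(D)_{ij}=0$, and $D_{ij}=0$ forces $M(D)_{ij}\ge0$. ■

### D. Proof of Theorem 1

***Proof* (Theorem 1(a)):** Take $w=n^{-\eta}\Delta$. By Lemma 4, w.h.p. $P_w=P_0$. Lemma 5 with $D=0$ then gives $\|N_r-P_wN\|_{\max}\le n^{-1/2}$. By (7) and (8), the matrices $P_w^J$ are w.o.p. $(\beta-\beta^2)$-regular.

Let $r\le(\frac12-\varepsilon)r_*$ and $y=P_w^{\{j\}}e_i$, which is independent of $x_j$. The term $y(i)\xi_j(i)$ is $o(1)$. Bernstein's inequality for the remaining terms gives

$$\Pr(y^Tx_j<\tau\mid y)\le\exp\Big(-\frac{(\mu-o(1))^2}{2\beta+n^{-1/3}}\Big)\le(nm)^{-1-\varepsilon}.$$

A union bound and (8) show that $N_r\ge0$.

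Now let $r\ge(\frac12+\varepsilon)r_*$. Since $\mu_\beta^2/(\beta-\beta^2)=\mu^2/\beta+O(1)$, (9) gives

$$p=p(\beta-\beta^2)=(nm)^{-r_*/(2r)+o(1)}.\tag{12}$$

This formula is valid whenever $r\ge r_*/3$.

Let $\nu_\pm$ count the entries of $P_wN$ below $\pm n^{-1/2}$. W.h.p. the number of negative entries of $N_r$ lies between $\nu_-$ and $\nu_+$. By (8) and Lemma 6.1, one entry is counted with probability $(1+o(1))p$. Two entries are both counted with probability $(1+o(1))p^2$ if they lie in different columns, and $O_*(p^2)$ otherwise. Since $nmp\to\infty$, Chebyshev's inequality yields $\nu_\pm=(1+o(1))nmp$ w.h.p. ■

***Proof* (Theorem 1(b)):** For $r\le r_*/3$, part (a) and Lemma 5 allow us to take $D=0$ in Lemma 1.

Otherwise, keep $w=n^{-\eta}\Delta$ and work on the event of Lemma 4.3. By (12), $\kappa\lesssim\Delta(nm)^{-\varepsilon/2}$, and so $K\lesssim n^{-3\eta}\Delta$. By (11), Lemma 5 applies to every $D\in\mathscr D$. Thus $M(D)=(N+D)_r=Q(N+D)$ is uniquely defined and continuous on $\mathscr D$. Moreover,

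$$M(D)-P_0N-\beta D=(Q-P_0)N+(Q-\beta I)D.$$

The entries on the right are $O_*(n^{-1/2})$, because the column sums of $D$ are $O_*(1)$. Lemma 8 supplies a matrix $D$ that satisfies the hypotheses of Lemma 1. ■

***Proof* (Theorem 1(c)):** We construct $P\in\mathscr F_r$ at which $\Psi$ is larger than at every projection.

*Step 1: choice of $P$.* At $w=n^{3\eta}\Delta$, (7) gives $v(w)\ge(1+\varepsilon/2)r_*/n$. By (9),

$$\kappa(w)\gtrsim m(nm)^{-1/(2+\varepsilon)}\ge n^\varepsilon\Delta,$$

so $2\kappa(w)>w$.

At $w=\sqrt{nm}\log^2n$, the $f_k$ differ by at most $6/\log^2n$. Since $v(w)$ is the variance of the eigenvalues of $P_w$, it is $O(\log^{-4}n)$. Hence $\kappa(w)=o(1)$.

By continuity, some $w$ between these two values satisfies $w=2\kappa(w)$. Fix it and put $P=P_w$. Then $p\ge1/m$, which forces $v\ge c/\log n$. Lemma 7 applies, with $K\le2\kappa$. Lemma 8, applied to $M(D)=P(N+D)$, gives $D\in\mathscr D$ such that $Y=N+D$ satisfies the hypotheses of (2).

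Let $Q\in\mathscr P_r$ be arbitrary and put $V=Q-P$. Since $Pa=a$ and $\operatorname{tr}V=0$,

$$t:=\|Va\|^2=-a^TVa=\langle\Pi,V\rangle.$$

*Step 2: distance from the projections.* The sequence $f_k$ is non-increasing and has sum $r-1$. It is therefore at least $\beta/2$ at $k=\lfloor r/2\rfloor$, and at most $1-\varepsilon/2$ at $k=\lfloor(n+r)/2\rfloor$. Between these indices, its steps are $O_*(\Delta/\kappa)$ by Lemma 4.

Either it stays in $[\beta/4,1-\varepsilon/4]$ on this whole range, or it traverses $[\beta/4,\beta/2]$ or $[1-\varepsilon/2,1-\varepsilon/4]$. Since $\kappa/\Delta\lesssim n$, in every case at least $n^{-o(1)}\kappa/\Delta$ terms lie in $[\beta/4,1-\varepsilon/4]$. The Hoffman–Wielandt inequality gives

$$\|V\|_F^2\gtrsim\kappa/\Delta\ge n^{3\eta}/2.\tag{13}$$

*Step 3: the first term of (2).* Consider

$$H=B-\lambda\Pi-2\kappa\Pi P\Pi=\sum_k(\lambda_k-\lambda-wf_k)u_ku_k^T.$$

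By (3), a coefficient is positive only if $f_k=1$, and negative only if $f_k=0$. Hence $\langle H,V\rangle\le0$. Insert (11) into (6), and use $|\lambda|+|\chi|\lesssim\sqrt{nm}$. This gives

$$\begin{aligned}\langle V,YY^T\rangle&\le-(\theta-\lambda-\chi)t+2\|h\|\sqrt t+\|F\|_F\|V\|_F\\&\le-\theta t/2+O_*(n^2)+O_*(n^\eta\kappa)\|V\|_F.\end{aligned}\tag{14}$$

*Step 4: the second term of (2).* Fix $i$, and let $y=Pe_i$, $z=Ve_i$ and $\alpha=z(i)/y(i)$. The affine function

$$\ell(x)=(z-\alpha y)^Tx=\mu(z^T\mathbf 1-\alpha)+(z-\alpha y)^T\xi$$

does not involve $\xi(i)$. Let $s_i$ be the Euclidean norm of its coefficients on the right, including the constant. Then

$$\|z\|\le\|z-\alpha y\|+|\alpha|\le(1+1/\mu)s_i+|z^T\mathbf 1|.\tag{15}$$

By Lemma 6.3 and Lemma 3, again with Lipschitz cut-offs, at least $n^{-o(1)}\kappa$ columns satisfy $y^Tx_j<-\tau$ and $|\ell(x_j)|\ge\tau s_i$. This holds simultaneously for all $\ell$, and thus for all $Q$. By Lemma 7.1, only $O_*(\kappa/n+n^2)$ of these columns contain a second element of $S$. That is a negligible part, and we discard it.

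In each remaining column, $D_{ij}\ge\tau/2$ and $Ye_j=x_j+D_{ij}e_i$. Complementarity gives $y^TYe_j=0$, so

$$(VY)_{ij}=(z-\alpha y)^TYe_j=\ell(x_j).$$

Row $i$ therefore contributes at least $n^{-o(1)}\kappa\min\{s_i,1\}^2$ to the sum in (2). By (15) and $\|z\|\le1$, the quantity $\min\{s_i,1\}^2$ is at least a constant times $\|z\|^2-2(z^T\mathbf 1)^2$. Summing over $i$ and using $\|V\mathbf 1\|^2=nt$, we obtain

$$\sum_{i,j}\min\{|(VY)_{ij}|,D_{ij}\}^2\ge n^{-o(1)}\kappa\,(\|V\|_F^2-2nt).\tag{16}$$

*Step 5: conclusion.* The term $\theta t/2$ in (14) absorbs the multiple of $t$ in (16). Hence (2) and (13) give, for all $Q\in\mathscr P_r$,

$$\Psi(P)-\Psi(Q)\ge n^{-o(1)}\kappa\|V\|_F^2-O_*(n^\eta\kappa)\|V\|_F-O_*(n^2)\gtrsim\kappa^2/\Delta.$$

By Lemma 2, $\Gamma_r\gtrsim\Delta(\kappa/\Delta)^2$.

If $\kappa/\Delta\le n^{1-\varepsilon'}$ for a fixed $\varepsilon'>0$, then (7), (9) and (12) give $\kappa/\Delta=(nm)^{1/2-r_*/(2r)+o(1)}$. Since $\varepsilon'$ is arbitrary,

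$$\kappa/\Delta\gtrsim\min\{(nm)^{1/2-r_*/(2r)},\,n\}.$$

This proves the stated bound. Proposition 1 then excludes (1). ■

### E. Proof of Theorem 2

It suffices to obtain each bound with probability at least $2/3$. Indeed, $\Gamma_r=\phi_1^2-\phi_2^2$, where

$$\phi_1=\inf_{D\ge0}\|N+D\|_r,\qquad\phi_2=\max\{\langle N,M\rangle:M\ge0,\ \operatorname{rank}M\le r,\ \|M\|_F\le1\}.$$

Both are convex 1-Lipschitz functions of $N$ of size $O(\sqrt{nm})$. By Proposition 4, w.h.p. $\Gamma_r$ is within $O(\sqrt{nm}\log n)$ of a deterministic number. This deviation is negligible compared with either bound.

Below, $C$ denotes constants that do not depend on $C_0$. We work on the following event, which has high probability:

$$\|G\|\le C,\quad\|G\|_{\max}\le C\sqrt{\log n/n},\quad\|G\|_F^2\ge n/2,\quad\|X\mathbf 1\|\le C\sqrt{nm}.$$

Put $\Theta=\mu^2nm+2\mu\sqrt n\,a^TX\mathbf 1+mr$. If $P\in\mathscr F_r$ and $Pa=a$, then

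$$\langle P,NN^T\rangle=\Theta+\sqrt{nm}\,\langle G,P\rangle.\tag{17}$$

For $Q\in\mathscr P_r$ and $t=\|(I-Q)a\|^2$, the same expansion has the additional terms $-\mu^2nmt-2\mu\sqrt n\,a^T(I-Q)X\mathbf 1$. By Lemma 2.2,

$$\Psi(Q)\le\Theta+\sqrt{nm}\,\langle G,Q\rangle-\mu^2nmt/2-\|(QN)_-\|_F^2+Cn.\tag{18}$$

***Proof* (Theorem 2(a)):** Note that $L\ge C_0^2$. For a small constant $c$, put $\gamma=c\min\{\beta,L^{-1/2}\}$ and

$$P=aa^T+\beta'\Pi+\gamma\Pi G\Pi,$$

where $\beta'=(1+o(1))\beta$ makes the trace equal to $r$. Then $\frac\beta2I\preceq P\preceq I$ and $\langle G,P\rangle\ge\gamma n/3$.

The matrix $G_j=G-\xi_j\xi_j^T/\sqrt{nm}$ is independent of $\xi_j$, and

$$(PN)_{ij}=\mu+O(\beta)+e_i^T(aa^T+\gamma\Pi G_j\Pi)\xi_j.$$

The coefficient vector in the last term has norm $O(\gamma)$. For small $c$ and large $C_0$, Hoeffding's inequality bounds the expected squared negative part, on our event, by $Ce^{-L}$. Thus $\|(PN)_-\|_F^2\le Cn^2$ with probability at least $3/4$. By (17) and Lemma 2.2,

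$$\Psi(P)\ge\Theta+\gamma n\sqrt{nm}/4.\tag{19}$$

Now let $Q\in\mathscr P_r$ satisfy $\Psi(Q)\ge\Theta$. By (18), both $\|Q\mathbf 1-\mathbf 1\|^2=nt$ and $\|(QN)_-\|_F^2/m$ are at most $Cne^{-L/2}$. Hence all but $Cne^{-L/4}$ rows $y$ of $Q$ satisfy $y^T\mathbf 1\le2$ and have $y^Tx_j<-1$ for at most $me^{-L/4}$ columns.

By the Vapnik–Chervonenkis inequality [15], w.h.p. the empirical frequencies of all half-spaces are within $C\sqrt{n/m}$ of their probabilities. Each of these rows therefore satisfies

$$\Pr(y^T\xi<-1-2\mu)\le2e^{-L/4}.$$

Split $y=y'+y''$, where $y'$ contains the entries of modulus above $L^{-3}$. Since $\Pr(y'^T\xi\le2)\ge3/4$, independence gives $\Pr(y''^T\xi<-3-2\mu)\le3e^{-L/4}$. If $\|y''\|\ge2(3+2\mu)/\sqrt L$, Proposition 3 would bound this probability below by a constant times $L^{-1/2}e^{-L/8}$. This is impossible for large $L$, so $\|y''\|\le C/\sqrt L$.

Since $\|y'\|_{\ell_1}\le L^3$, it follows that

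$$y^TGy\le L^6\|G\|_{\max}+C\|y\|/\sqrt L.$$

Each exceptional row has $y^TGy\le C$. Summing over all rows, with $\sum\|y\|\le\sqrt{nr}$, gives

$$\langle G,Q\rangle=\operatorname{tr}(QGQ)\le Cn\sqrt{\beta/L}.$$

Finally, $\sqrt{\beta/L}\le C_0^{-1/2}\min\{\beta,L^{-1/2}\}$. For large $C_0$, (18) thus yields $\Psi(Q)\le\Theta+\gamma n\sqrt{nm}/8$ for every $Q\in\mathscr P_r$. Comparing with (19) and using Lemma 2.1 completes the proof. ■

***Proof* (Theorem 2(b)):** Here $W=G+I$ satisfies (4).

*Projections.* We claim that, for a small absolute constant $\varepsilon$ and $C_0\ge1/\varepsilon$, w.h.p.

$$\Psi(Q)\le\Theta+(3-\varepsilon)nr\qquad\text{for all }Q\in\mathscr P_r.\tag{20}$$

Suppose that $Q$ violates this, and let $A=(4+\varepsilon)I-W\succeq0$. By (18),

$$n\langle A,Q\rangle+\|(QN)_-\|_F^2\le3\varepsilon nr.$$

Since $\mu^2\le\varepsilon\beta$, the columns $q_j$ of $QX$ satisfy

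$$\sum_j\big(q_j^TAq_j+\|(q_j)_-\|^2+(a^Tq_j)^2\big)\le18\varepsilon nr,\qquad\sum_j\|q_j\|^2\ge3nr.$$

Normalizing a suitable column gives a unit vector $u$ with $\|Au\|=O(\sqrt\varepsilon)$ and

$$\|u\|_{\ell_1}=\sqrt n\,a^Tu+2\|u_-\|_{\ell_1}=O(\sqrt{\varepsilon n}).$$

Keeping its $\sqrt\varepsilon\,n$ largest entries changes $u$ by $O(\varepsilon^{1/4})$. Hence a fixed $\varepsilon^{1/4}$-net of the $\sqrt\varepsilon\,n$-sparse unit vectors contains some $u$ with

$$\|Wu-4u\|=O(\varepsilon^{1/4}).\tag{21}$$

The net can be chosen with $\exp(O(\sqrt\varepsilon\log(1/\varepsilon))n)$ elements.

We exclude (21) by the usual argument for compressible vectors (cf. [16]). Fix $u$ in the net, and let $z=X^Tu/\sqrt n$, so that $Xz=\sqrt n\,Wu$ and $\|z\|\le2.1$. Split $z=z'+z''$, where $z'$ contains the entries of modulus above a small constant depending on $b$. The support of $z'$ has bounded size, so (4), applied to $X^T$, gives $\|Xz'\|\le2.2\sqrt n$. Under (21), $\|Xz\|\ge3.9\sqrt n$, and therefore $\|z''\|\ge1/2$.

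The rows of $X$ outside the support of $u$ are independent of $z$. If $\|z''\|\ge1/2$, Berry–Esseen shows that each of them has $|(Xz)(i)|\ge1/4$ with conditional probability at least $1/2$. Except with probability $e^{-cn}$, where $c$ is absolute, $Wu$ then has norm at least $1/8$ outside the support of $u$. This contradicts (21). A union bound over the net proves (20).

*A better point of $\mathscr F_r$.* Fix $l$ with $(1+\mathrm{Cat}_{l+1})/(1+\mathrm{Cat}_l)\ge4-\varepsilon/4$. Put

$$H=\frac{I+W^l}{1+\mathrm{Cat}_l},\qquad P=aa^T+\beta'\Pi H\Pi,$$

where $\beta'=(1+o(1))\beta$ makes the trace equal to $r$. Let $C_l$ denote constants depending only on $l$. Since $\beta\le C_0^{-3}$, for large $C_0$ we have $(\beta/C_l)I\preceq P\preceq I$. By (4), $\langle G,P\rangle\ge(3-\varepsilon/3)r$. Moreover, $PN$ differs from $\mu\mathbf 1\mathbf 1^T+\beta HX$ by $o(n)$ in Frobenius norm.

Let $W_j=W-\xi_j\xi_j^T/n$. The identity

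$$WW_j^k\xi_j=W_j^{k+1}\xi_j+(\xi_j^TW_j^k\xi_j/n)\,\xi_j$$

shows that $H\xi_j$ is a combination of the vectors $W_j^k\xi_j$, $k\le l$, with coefficients in $[0,C_l]$. In the $i$-th entry of $W_j^k\xi_j$, the diagonal term is at least $-5^k\mu$. By (4), the other terms have coefficients $o(1)$, so their sum has conditional fourth moment at most $C_l$.

Thus, on an event of high probability, the negative part $\psi$ of each entry of $HX$ has fourth moment at most $C_l$. Now

$$(\mu-\beta\psi)_-^2\le\beta^4\psi^4/\mu^2\le\beta^2\psi^4/C_0^2 .$$

Hence $\|(PN)_-\|_F^2\le C_l\beta^2n^2/C_0^2$ with probability at least $3/4$. For large $C_0$, (17) and Lemma 2.2 give $\Psi(P)\ge\Theta+(3-\varepsilon/2)nr$. Together with (20) and Lemma 2.1, this yields $\Gamma_r\ge\varepsilon nr/2$. ■
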